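# Expiring Secrets with a Public Link: Unknown Binary-Input Channels and Several Receivers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shah and Sharma proposed protecting only the recent messages sent over a wiretap channel. We study this requirement when messages are arbitrary, expired messages may be known to everyone, listeners do not cooperate, and the transmitter has a noiseless one-way public link of unlimited rate.

To every memoryless binary-input channel we attach a planar region whose weighted area is its mutual information. We give one polar coding scheme under which every listener behaves as if it held the key bits in its own region. For every finite lifetime, this gives the exact secrecy capacity for one receiver and an arbitrary class of eavesdroppers, and for an arbitrary class of receivers and one eavesdropper. The capacity is the smallest area of a receiver's region outside an eavesdropper's region, maximized over the input distribution. We show that the corresponding worst-pair rule fails for permanent secrecy.

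Finitely many symmetric binary-input receivers can also be served at their Shannon capacities simultaneously, by group messages that are hidden from each non-member. For every finite input alphabet, we find the capacity region for two receivers with one common and two confidential messages.

**Index Terms.** Physical layer security, compound wiretap channel, key buffer, declassification, polar codes.

## 1. Introduction

A radio signal reaches every nearby antenna, and the transmitter (Alice) seldom knows the channels of all who listen. For one receiver (Bob) and one eavesdropper (Eve) with known channels, the secrecy capacity was found by Wyner [1] and by Csiszár and Körner [2]. Key agreement with a one-way public link was solved in [3].

Much less is known with more listeners. The compound wiretap channel was bounded in [4]. Multi-letter formulas were obtained in [5] for channels and in [6] for sources with a public link. Two receivers and one eavesdropper were studied in [7], and two mutually confidential receivers in [8]. To our knowledge, none of these problems has a general single-letter solution, even for binary inputs. One obstacle is that the best auxiliary variable depends on the pair of channels. For parallel channels with degraded components, the worst pair determines the capacity. This was shown in [9] for several receivers and in [10] for several Gaussian eavesdroppers.

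These works ask for permanent secrecy. In [11], Shah and Sharma require secrecy only for the messages of the last few slots, motivated by laws on declassification. They reach the Shannon capacity by using old messages as keys. Like multiplex coding [12], this relies on the other messages being random and not disclosed to Eve. Disclosure of past source symbols is considered in [13], but there Eve has the whole channel output from the start. Randomness that must be secret only when it is used also appears in repeated games [14].

In this paper we keep the finite lifetime of [11], let Eve know the expired messages, and give Alice an unlimited one-way public link. Listeners do not cooperate. We prove the following for every finite lifetime.

- For any finite input alphabet, we find the capacity region for two receivers with a common message and two confidential messages (Theorem 3.2).
- For a binary input, we find the capacity in closed form when either Bob's or Eve's channel ranges over an arbitrary class and the other is known (Theorem 4.1). This is our main result. It needs no ordering of the channels, and it covers fading with binary signalling.
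- For a binary input and finitely many receivers, one scheme meets all the pairwise upper bounds at once (Theorem 5.1).

Polar codes show why expiry helps. To continue successive decoding, Bob must be told the bits that Eve can decode and he cannot. Under permanent secrecy these bits are paid for out of Bob's secret bits [15]. With a finite lifetime, Alice can wait until the earlier secrets expire and then publish them. For a binary input, we show that revealing the input through a slow random walk makes this procedure nearly optimal for all pairs of channels together.

Several tools come from earlier work. Staggered polar blocks joined by a Reed–Solomon code are due to Hassani and Urbanke [16]. Our outer codes are linear versions of the ideas in [9], [10] and [17]. Concavity of a difference of mutual informations characterizes less noisy channels [18]. Describing a many-round limit as a least function under concavity constraints follows [19].

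Section 2 gives the model and the scheme. Section 3 gives an outer bound and treats two receivers. Section 4 treats unknown channels, Section 5 treats many receivers, and Section 6 concludes. The lemmas are stated and proved in the Appendix.

Logarithms are binary, $[x]^+=\max(x,0)$, and $A^k=(A_1,\dots,A_k)$. A bar marks the vector belonging to one slot. We write $I_Y(p)$ for $I(X;Y)$ when $X\sim p$.

## 2. Channel Model and Problem Statement

Alice has a finite input alphabet $\mathcal X$ and private randomness. A *listener* is a memoryless channel from $\mathcal X$ to a standard Borel space, and we name it by its output. The *outsider* $\varnothing$ has a constant output. Each listener knows its own channel law. Listeners neither cooperate nor send feedback.

A slot has $n$ channel uses. In slot $k$, Alice sends $\overline X_k$ and a public message $F_k$ of any finite length. The *view* of listener $Y$ at time $k$ is $(\overline Y^k,F^k)$.

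In the *channel model*, Alice chooses the inputs, and $\mathcal P$ denotes the set of all distributions on $\mathcal X$. In the *source model*, the inputs are i.i.d. with a given law $p$ and independent of the messages, and $\mathcal P=\{p\}$. Our theorems cover both models.

There are finitely many message streams. Stream $a$ must be decoded by each listener in a set $\mathcal D_a$ and hidden from each listener in a set $\mathcal E_a$. These sets may be infinite. After a finite start-up of $k_0$ slots, which may depend on $n$, Alice receives a message $W_{k,a}$ of each stream in every slot $k$.

**Definition 2.1.** Fix a lifetime $N\ge0$. The rates $(R_a)$ are *achievable* if for every $\epsilon>0$ there is a scheme with $n\ge1/\epsilon$, in which $W_{k,a}$ has at least $n(R_a-\epsilon)$ bits, such that for all $k>k_0$:

1. For every message sequence, each $Y\in\mathcal D_a$ recovers $W_{k,a}$ from its view at time $k$ with error probability at most $\epsilon$.
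2. Let $Z$ be a listener. If two message sequences differ only in entries $W_{l,a}$ with $l\ge k-N$ and $Z\in\mathcal E_a$, then the two laws of the view of $Z$ at time $k$ are within $\epsilon$ in total variation.

Thus secrecy holds even when $Z$ knows every expired message.

A *bit sequence* for $p$ is a finite list of binary variables $B_1,\dots,B_m$, jointly distributed with $X\sim p$, on which the channel outputs depend only through $X$. Put

$$\eta_j(Y)=H(B_j\mid B^{j-1},Y),\qquad \Psi_{Y,Z}(p)=\sup\sum_{j=1}^m[\eta_j(Z)-\eta_j(Y)]^+, \tag{1}$$

where the supremum is over all bit sequences. Lemma 1 shows that $\Psi_{Y,Z}$ is the least nonnegative function $\Phi$ for which $\Phi$ and $\Phi-(I_Y-I_Z)$ are both concave. It also gives

$$\Psi_{Y,Z}-\Psi_{Z,Y}=I_Y-I_Z,\qquad \Psi_{Y,\varnothing}=I_Y. \tag{2}$$

### A. Encoder

Fix $p\in\mathcal P$ and a bit sequence. Let $\ell$ be a power of two and $M=\lceil\log(m\ell)\rceil$. A slot consists of $M$ minislots of length $\ell$.

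In each minislot, Alice draws $\ell$ independent copies of $(X,B^m)$ and sends the copies of $X$. In the source model she draws $B^m$ given $X$. For each $j$ she applies Arıkan's invertible linear transform [20] to the $\ell$ copies of $B_j$, and we call the result *layer* $j$. The layers, taken in order, form a string $U_1,\dots,U_{m\ell}$.

The $M$ bits at position $s$ in the minislots of slot $b$ form a symbol $U_{b,s}$ of the field $\mathbb F=\mathrm{GF}(2^M)$. Alice stores these symbols in a key buffer. She uses $U_{b,s}$ as a key in slot $b+(s-1)(N+1)$ and publishes it in slot $b+s(N+1)$. For $k>k_0=m\ell(N+1)$, the key symbols of slot $k$ are therefore

$$K_{k,s}=U_{k-(s-1)(N+1),\,s},\qquad 1\le s\le m\ell. \tag{3}$$

In each such slot she also publishes a ciphertext, computed from that slot's messages and key symbols.

### B. Decoder

When $U_{b,s}$ is used, the symbols $U_{b,1},\dots,U_{b,s-1}$ are public. A listener estimates each bit of $U_{b,s}$ by one successive cancellation step from these symbols and its stored outputs. Errors do not propagate.

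With $\gamma=2^{-\ell^{1/3}}$, define the *known* and *hidden* positions of $Y$ by

$$\mathcal K(Y)=\{s:H(U_s|U^{s-1},Y^\ell)\le\gamma\},\qquad \mathcal H(Y)=\{s:H(U_s|U^{s-1},Y^\ell)\ge1-\gamma\}. \tag{4}$$

Let $\mathcal K^j$ and $\mathcal H^j$ be their parts in layer $j$. By Lemma 3, uniformly over all listeners,

$$|\mathcal K^j(Y)|=\ell(1-\eta_j(Y))+o(\ell),\qquad |\mathcal H^j(Y)|=\ell\eta_j(Y)+o(\ell). \tag{5}$$

Counting within each layer gives

$$|\mathcal K(Y)\cap\mathcal H(Z)|\ge\ell\sum_j[\eta_j(Z)-\eta_j(Y)]^+-o(\ell). \tag{6}$$

By Lemma 4, we may design the ciphertext for an ideal situation. In it, each listener has the key symbols at its known positions, and those at its hidden positions are uniform and independent of everything else it has.

## 3. Capacity Region for Two Receivers

All our converses follow from one bound.

**Proposition 3.1.** *If $(R_a)$ is achievable, then for every $\delta>0$ there is a $p\in\mathcal P$ such that, for all listeners $Y$ and $Z$,*

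$$\sum_{a:\,Y\in\mathcal D_a,\ Z\in\mathcal E_a}R_a\le\Psi_{Y,Z}(p)+\delta. \tag{7}$$

*Proof.* Take a scheme as in Definition 2.1, with independent uniform messages. Let $T_k$ collect the messages of slot $k$ counted in (7), and let $\beta$ be its length in bits. For $k>k_0$, Fano's inequality gives

$$H(T_k|T^{k-1},F^k,\overline Y^k)\le\epsilon\beta+1.$$

By secrecy, the conditional law of $T_k$ given $(T^{k-1},F^k,\overline Z^k)$ is on average within $\epsilon$ of uniform. Hence

$$H(T_k|T^{k-1},F^k,\overline Z^k)\ge(1-\epsilon)\beta-1.$$

Apply Lemma 2 to $F_1,T_1,\dots,F_{k_1},T_{k_1}$, with horizon $nk$ for both $F_k$ and $T_k$. Keeping only the terms for $T_k$, we get

$$(k_1-k_0)\big((1-2\epsilon)\beta-2\big)\le nk_1\Psi_{Y,Z}(p),$$

where $p$ is the average input law over the first $k_1$ slots. This law lies in $\mathcal P$. It does not depend on $(Y,Z)$, because there is no feedback. Now take $k_1>k_0/\epsilon$ and $\epsilon$ small. ∎

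Consider two receivers $Y_1,Y_2$ and three streams, all hidden from the outsider. Stream 0 is for both receivers. Stream 1 is for $Y_1$ and is hidden from $Y_2$. Stream 2 is for $Y_2$ and is hidden from $Y_1$.

**Theorem 3.2.** *For every finite input alphabet and every finite $N$, the capacity region is the closure of the set of nonnegative triples that satisfy, for some $p\in\mathcal P$,*

$$R_1\le\Psi_{Y_1,Y_2}(p),\qquad R_2\le\Psi_{Y_2,Y_1}(p),\qquad R_0+R_i\le I_{Y_i}(p)\quad(i=1,2). \tag{8}$$

*Proof.* The converse is Proposition 3.1 for the pairs $(Y_1,Y_2)$, $(Y_2,Y_1)$ and $(Y_i,\varnothing)$.

For achievability, take a bit sequence whose sum in (1) is within $\delta$ of $\Psi_{Y_1,Y_2}(p)$, and append a binary description of $X$. Then

$$\sum_j\big(\eta_j(Y_2)-\eta_j(Y_1)\big)=I_{Y_1}(p)-I_{Y_2}(p).$$

By (2), the same sequence is within $\delta$ of optimal for the reversed pair. Put

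$$\mathcal A_1=\mathcal K(Y_1)\cap\mathcal H(Y_2),\qquad \mathcal A_2=\mathcal K(Y_2)\cap\mathcal H(Y_1),$$

$$\mathcal A_0=\mathcal K(Y_1)\cap\mathcal K(Y_2)\cap\mathcal H(\varnothing).$$

These are disjoint subsets of $\mathcal H(\varnothing)$. By (5), $\mathcal A_0\cup\mathcal A_i$ contains all but $o(\ell)$ elements of $\mathcal K(Y_i)\cap\mathcal H(\varnothing)$. By (6), the latter set has at least $\ell I_{Y_i}(p)-o(\ell)$ elements.

Give stream $a$ messages of $r_a=\lfloor\ell[R_a-2\delta]^+\rfloor$ field symbols. For large $\ell$, (6) and (8) yield

$$r_i\le|\mathcal A_i|,\qquad r_0+r_i\le|\mathcal A_0|+|\mathcal A_i|\qquad(i=1,2).$$

Alice encrypts message $i$ by a one-time pad from $\mathcal A_i$. She encrypts as much of message 0 as possible with pads from $\mathcal A_0$. She sends the remainder twice, using spare pads from $\mathcal A_1$ and from $\mathcal A_2$. No key symbol is used twice, so Lemma 4 applies. ∎

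At a given $p$, each confidential stream thus gets the rate it would have alone. For the degraded channel of [11], $I_Y-I_Z$ is concave and nonnegative, so $\Psi_{Y,Z}=I_Y-I_Z$. On that channel, disclosure of the old messages brings the rate back to Wyner's.

The corner point of (8) also gives a nonnegative information decomposition in the sense of [21]. The unique parts are $\Psi_{Y,Z}$ and $\Psi_{Z,Y}$. The shared part is $I_Y-\Psi_{Y,Z}$, which is symmetric by (2). The remaining part, $I(X;Y|Z)-\Psi_{Y,Z}$, is nonnegative because $\Phi=I(X;Y|Z)$ is admissible in Lemma 1. Permanent key rates were examined for this purpose in [22].

## 4. Binary Inputs with One Channel Unknown

Now let $\mathcal X=\{0,1\}$, and identify a distribution with its probability of 1. For $0<q<1$, define

$$J_Y(q)=-I_Y''(q)=\frac{\operatorname{Var}(\mathsf E[X|Y])}{q^2(1-q)^2}\log e,\qquad X\sim\mathrm{Bernoulli}(q). \tag{9}$$

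Let $G_p(q)=\min\{q(1-p),\,p(1-q)\}$. Define a region and a measure by

$$\Omega_Y=\{(q,u):0<q<1,\ 0<u<J_Y(q)\},\qquad d\mu_p=G_p(q)\,dq\,du. \tag{10}$$

Lemma 5 shows that

$$I_Y(p)=\mu_p(\Omega_Y),\qquad \Psi_{Y,Z}(p)=\mu_p(\Omega_Y\setminus\Omega_Z). \tag{11}$$

For each $p$ and $\delta>0$, it also constructs a *single* bit sequence such that, for all nonempty finite sets $\mathcal D,\mathcal E$ of channels,

$$\sum_j\Big[\min_{Z\in\mathcal E}\eta_j(Z)-\max_{Y\in\mathcal D}\eta_j(Y)\Big]^+\ge\mu_p\Big(\bigcap_{Y\in\mathcal D}\Omega_Y\setminus\bigcup_{Z\in\mathcal E}\Omega_Z\Big)-\delta. \tag{12}$$

**Theorem 4.1.** *Let $\mathcal D$ and $\mathcal E$ be nonempty sets of binary-input channels, at least one of which has a single element. For every finite $N$, the capacity of a stream decoded by $\mathcal D$ and hidden from $\mathcal E$ is*

$$\max_{p\in\mathcal P}\ \inf_{Y\in\mathcal D,\,Z\in\mathcal E}\ \int_0^1G_p(q)\,[J_Y(q)-J_Z(q)]^+\,dq. \tag{13}$$

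*Proof.* The integral equals $\mu_p(\Omega_Y\setminus\Omega_Z)$ and is continuous in $p$. The infimum is therefore upper semicontinuous, and the maximum exists. The converse follows from Proposition 3.1 and (11).

Let $p$ attain the maximum $R$, which we may assume is positive. Use the bit sequence of (12), and put $r=\lfloor\ell(R-2\delta)\rfloor$ with $2\delta<R$. By (6), for large $\ell$,

$$|\mathcal K(Y)\cap\mathcal H(Z)|\ge r\qquad\text{for all }Y\in\mathcal D,\ Z\in\mathcal E.$$

Since $|\mathbb F|\ge m\ell$, there are Vandermonde vectors $v_1,\dots,v_{m\ell}\in\mathbb F^r$ of which any $r$ are linearly independent. Let $W_k\in\mathbb F^r$, so that the rate is $r/\ell$.

If $\mathcal D=\{Y\}$, Alice publishes

$$W_k+\sum_{s\in\mathcal K(Y)}K_{k,s}v_s.$$

Bob can subtract the sum. For each $Z\in\mathcal E$, at least $r$ of its coefficients are hidden. The sum is therefore uniform on $\mathbb F^r$ in the ideal situation.

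If $\mathcal E=\{Z\}$, Alice publishes

$$v_s^{\mathsf T}W_k+K_{k,s},\qquad s\in\mathcal H(Z).$$

Every pad is hidden from Eve. Each $Y\in\mathcal D$ can remove at least $r$ pads and solve for $W_k$.

In both cases Lemma 4 completes the proof. ∎

Given the index sets, the scheme needs only polar transforms, successive cancellation steps and linear algebra.

If all the channels are symmetric, then $J_Y(q)=J_Y(1-q)$. Each integral in (13) is then concave in $p$ and symmetric about $1/2$. In the channel model the capacity becomes

$$\inf_{Y\in\mathcal D,\,Z\in\mathcal E}\ \log e\int_0^1\frac{\min(q,1-q)}{2q^2(1-q)^2}\,\big[\mathrm{mmse}_Z(q)-\mathrm{mmse}_Y(q)\big]^+dq, \tag{14}$$

where $\mathrm{mmse}_Y(q)=\mathsf E\operatorname{Var}(X|Y)$ under the prior $q$. This covers antipodal signalling over AWGN channels with i.i.d. fading known only to each listener. Section 5 of [11] assumes that Alice knows Eve's fading law. Here that law may range over any family.

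For example, let Bob have a binary symmetric channel BSC(0.1) and Eve a binary erasure channel BEC(0.4). Then (14) is about 0.014 bit, roughly twice the permanent secrecy capacity. The same pair shows that the worst-pair rule depends on expiry.

By *permanent secrecy* we mean block codes with a uniform message $W$, a public message $F$, vanishing error probability, and $I(W;Z^n,F)=o(n)$.

**Proposition 4.2.** *Let $Y$ be BSC(0.1), with capacity $C$, and let $Z$ be BEC(0.4). Let $\widetilde Z$ be $Y$ erased with probability $\theta$. For small $\theta>0$, permanent secrecy at rate $\theta C$ is achievable with uniform inputs against either eavesdropper alone. It is not achievable against the class $\{Z,\widetilde Z\}$ with any inputs.*

*Proof.* For uniform $X$ we have $I(X;Y)-I(X;\widetilde Z)=\theta C$. Also

$$J_Y(1/2)=2.56\log e>2.4\log e=J_Z(1/2).$$

So a variable $V$ with posteriors $1/2\pm\sigma$, for small $\sigma$, has $I(V;Y)>I(V;Z)$. The first claim follows from [2], [3].

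Suppose one sequence of codes works against both. Put $A_i=(F,\widetilde Z^{i-1},Y_{i+1}^n)$. Fano's inequality, secrecy and the identity (20) in the Appendix give

$$n\theta C-o(n)\le\theta\sum_iI(W;Y_i|A_i)\le\theta\sum_i\big(C-I(X_i;Y_i|A_i,W)\big).$$

Thus $\sum_iI(X_i;Y_i|A_i,W)=o(n)$. Since $I_Y$ is continuous and positive on $(0,1)$, this implies $\sum_iH(X_i|A_i,W)=o(n)$.

As $\widetilde Z$ is obtained from $Y$, we get $H(X^n|W,F,Y^n)=o(n)$. Fano's inequality then gives $H(X^n|F,Y^n)=o(n)$.

The channel $Z$ is more capable than $Y$, that is, $I_Z\ge I_Y$ everywhere, because 0.4 is below the binary entropy of 0.1 [23, Ch. 5]. Applying (20) to $X^n$ gives

$$H(X^n|F,Z^n)\le H(X^n|F,Y^n)=o(n).$$

Finally, $H(W|F,X^n)=H(W|F,X^n,Y^n)=o(n)$. Hence $H(W|F,Z^n)=o(n)$, which contradicts secrecy. ∎

## 5. Many Receivers at Their Shannon Rates

Let $Y_1,\dots,Y_L$ be binary-input receivers. Put $Y_0=\varnothing$ and $\Omega_i=\Omega_{Y_i}$, so that $\Omega_0$ is empty. Each nonempty group $S\subseteq\{1,\dots,L\}$ has its own stream. This stream is decoded by every member of $S$ and hidden from every other listener, including the outsider.

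**Theorem 5.1.** *For a binary input, every finite $N$ and every $p\in\mathcal P$, the rates*

$$R_S=\mu_p\Big(\bigcap_{i\in S}\Omega_i\setminus\bigcup_{i\notin S}\Omega_i\Big) \tag{15}$$

*are simultaneously achievable. Conversely, every achievable rate vector satisfies, for some $p\in\mathcal P$,*

$$\sum_{S:\,i\in S,\ i'\notin S}R_S\le\mu_p(\Omega_i\setminus\Omega_{i'}),\qquad 1\le i\le L,\quad 0\le i'\le L. \tag{16}$$

*The rates (15) meet all these bounds with equality. In particular, receiver $i$ obtains total rate $I_{Y_i}(p)$. For symmetric channels and $p=1/2$, this is its Shannon capacity.*

*Proof.* Proposition 3.1, (11) and continuity in $p$ give (16). The equalities hold because the sets in (15) are disjoint and the relevant ones have union $\Omega_i\setminus\Omega_{i'}$.

For achievability, use the bit sequence of (12). We first show that the known sets are almost nested within each layer. Lemma 2, applied to $U_1,\dots,U_{m\ell}$ in one minislot, gives

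$$(1-2\gamma)\,|\mathcal K(Y)\cap\mathcal H(Z)|\le\ell\,\mu_p(\Omega_Y\setminus\Omega_Z). \tag{17}$$

Let $d_j(Y,Z)$ be the number of elements of the smaller of $\mathcal K^j(Y)$ and $\mathcal K^j(Z)$ that lie outside the larger. Then

$$d_j(Y,Z)=|\mathcal K^j(Y)\setminus\mathcal K^j(Z)|-\big[\,|\mathcal K^j(Y)|-|\mathcal K^j(Z)|\,\big]^+.$$

Sum over $j$. Bound the first terms above by (5) and (17), and the second terms below by (5) and (12). This gives

$$\sum_jd_j(Y,Z)\le\delta\ell+o(\ell). \tag{18}$$

Define the disjoint sets

$$\mathcal A_S=\bigcap_{i\in S}\mathcal K(Y_i)\cap\bigcap_{i\notin S}\mathcal H(Y_i),$$

where $i\notin S$ includes $i=0$.

In layer $j$, let $Y$ be a member of $S$ with the smallest known set, and let $Z$ be a non-member with the largest. From $\mathcal K^j(Y)\setminus\mathcal K^j(Z)$, delete the positions that some member does not know or that some non-member knows. By the choice of $Y$ and $Z$, at most $\sum_{i<i'}d_j(Y_i,Y_{i'})$ positions are deleted. By (5), all but $o(\ell)$ of the remaining positions lie in $\mathcal A_S$.

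Summing over the layers and using (12) and (18), we obtain

$$|\mathcal A_S|\ge\ell\big(R_S-(L+1)^2\delta\big)-o(\ell).$$

Alice encrypts stream $S$ by a one-time pad from $\mathcal A_S$, and Lemma 4 applies. ∎

Inequality (17) holds for every bit sequence, including the single bit $B_1=X$. It therefore bounds the misalignment of ordinary polar codes on any two channels. This is a quantitative counterpart of the nesting proved for less noisy channels in [24].

## 6. Conclusions

With a finite lifetime and an unlimited one-way public link, binary-input channels act as sets of key bits. This gives the exact capacity when either the receiver or the eavesdropper ranges over an arbitrary class. It also lets finitely many receivers meet all pairwise bounds together. For two receivers we found the whole region for every finite input alphabet.

We have not determined the capacity when both classes have several elements, or for classes of channels with larger input alphabets. For three or more receivers, Theorem 5.1 gives one optimal point for each input distribution, and the whole region remains open. The start-up time and buffer of the scheme grow with both the lifetime and the block length.

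## 7. Appendix: Proofs of Lemmas

Write $f=I_Y-I_Z$. Call a real function $\Phi$ on input distributions *admissible* if $\Phi\ge0$ and both $\Phi$ and $\Phi-f$ are concave.

**Lemma 1.** *The function $\Psi_{Y,Z}$ is the least admissible function, and (2) holds.*

*Proof.* Suppose that $(A,A')$ affects the outputs only through $X$. Let $p_A$ be the conditional law of $X$ given $A$. Then

$$I(A';Y|A)-I(A';Z|A)=\mathsf Ef(p_A)-\mathsf Ef(p_{AA'}).$$

For admissible $\Phi$, Jensen's inequality applied to $\Phi$ and to $\Phi-f$ gives

$$\big[I(A';Y|A)-I(A';Z|A)\big]^+\le\mathsf E\Phi(p_A)-\mathsf E\Phi(p_{AA'}). \tag{19}$$

Take $A=B^{j-1}$ and $A'=B_j$, and sum over $j$. This shows that $\Psi_{Y,Z}\le\Phi$. The function $I_Y$ is admissible, so $\Psi_{Y,Z}$ is finite.

Let $p=\theta p'+(1-\theta)p''$, and let $B_1$ indicate the component. Follow $B_1$ by a bit sequence for $p'$, set to zero on the second component. Follow that by a bit sequence for $p''$, set to zero on the first component. Taking suprema gives

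$$\Psi_{Y,Z}(p)\ge\big[f(p)-\theta f(p')-(1-\theta)f(p'')\big]^++\theta\Psi_{Y,Z}(p')+(1-\theta)\Psi_{Y,Z}(p'').$$

Hence $\Psi_{Y,Z}$ is admissible.

The concave function $\Psi_{Y,Z}-f$ vanishes at point masses, so it is nonnegative. It is therefore admissible for the reversed pair, and $\Psi_{Z,Y}\le\Psi_{Y,Z}-f$. Exchanging $Y$ and $Z$ gives equality. The second part of (2) follows from $\Psi_{\varnothing,Y}=0$. ∎

**Lemma 2.** *Let $A_1,\dots,A_r$ be finite-valued. Suppose that, given $(A^r,X^t)$, the outputs $Y^t,Z^t$ are produced from $X^t$ by the memoryless channels. For horizons $t_1\le\dots\le t_r\le t$,*

$$\sum_{k=1}^r\big[I(A_k;Y^{t_k}|A^{k-1})-I(A_k;Z^{t_k}|A^{k-1})\big]^+\le t\,\Psi_{Y,Z}(p),$$

*where $p$ is the average of the laws of $X_1,\dots,X_t$.*

*Proof.* For $i\le t_k$, put $S_{i,k}=(A^{k-1},Z^{i-1},Y_{i+1}^{t_k})$. Replacing $Y_i$ by $Z_i$ one coordinate at a time, as in [2], gives

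$$I(A_k;Y^{t_k}|A^{k-1})-I(A_k;Z^{t_k}|A^{k-1})=\sum_{i\le t_k}\big(I(A_k;Y_i|S_{i,k})-I(A_k;Z_i|S_{i,k})\big). \tag{20}$$

Let $\phi_i(S)$ be the mean of $\Psi_{Y,Z}$ at the conditional law of $X_i$ given $S$. The pair $(S_{i,k},A_k)$ affects $(Y_i,Z_i)$ only through $X_i$. By (19), the positive part of the $i$th summand is at most

$$\phi_i(S_{i,k})-\phi_i(S_{i,k},A_k).$$

The horizons are nondecreasing, so $S_{i,k+1}$ contains $(S_{i,k},A_k)$. By concavity, $\phi_i(S_{i,k+1})\le\phi_i(S_{i,k},A_k)$. For fixed $i$, these bounds therefore sum over $k$ to at most $\Psi_{Y,Z}(p_{X_i})$. Sum over $i$ and use concavity once more. ∎

**Lemma 3.** *The estimates (5) hold uniformly over all listeners.*

*Proof.* We use two known facts about binary-input symmetric channels.

- For a fixed channel of capacity $c$, the fractions of synthetic channels with conditional entropy at most $2^{-\ell^{1/3}}$ and at least $1-2^{-\ell^{1/3}}$ tend to $c$ and $1-c$, respectively [20], [25], [26].
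- Degrading a channel degrades each of its synthetic channels [27].

Fix a layer $j$, and put $O=(B^{j-1},Y)$. The earlier layers are in bijection with the copies of $B^{j-1}$. Consider the symmetric channel $T\mapsto(T\oplus B_j,O)$, where $T$ is an independent uniform bit. Its capacity is $1-\eta_j(Y)$. The transform is linear, and $T\oplus B_j$ is independent of $(B_j,O)$. Hence the entropies in (4) for layer $j$ are the synthetic entropies of this channel.

This channel is equivalent to a BSC whose random crossover probability, in $[0,1/2]$, is revealed to the receiver. Describe it by the quantile function of the binary entropy of that probability. This is a nondecreasing map from $[0,1]$ to $[0,1]$.

Round the map up and down to step functions whose breakpoints and values are multiples of $1/Q$. We obtain a degraded and an upgraded channel whose capacities differ by at most $3/Q$. Both belong to a finite family that depends only on $Q$.

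The known set contains that of the degraded channel, and the hidden set contains that of the upgraded channel. The two sets are disjoint. Apply the first fact to the finite family, and then let $Q\to\infty$. ∎

**Lemma 4.** *Suppose the ciphertext of each slot has the following properties.*

*(a) For $Y\in\mathcal D_a$, the ciphertext and the key symbols in $\mathcal K(Y)$ determine the message of stream $a$.*

*(b) For every $Z$, if the key symbols in $\mathcal H(Z)$ are independent and uniform and the others are fixed, then the law of the ciphertext does not depend on the messages to be hidden from $Z$.*

*Then both conditions of Definition 2.1 hold for all $k>k_0$ with $\epsilon=2(N+1)Mm\ell\sqrt\gamma$. This tends to zero as $\ell\to\infty$.*

*Proof.* A bit with conditional entropy at most $\gamma$ can be estimated with error probability at most $\gamma$. By (a), the error probability in a slot is at most $Mm\ell\gamma$.

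Fix $k$ and $Z$. Call a symbol *live* if its scheduled use falls in one of the slots $k-N,\dots,k$. There are at most $(N+1)m\ell$ live symbols. By the schedule, each slot $b$ contributes at most one of them, say $U_{b,s}$. The published symbols of that slot are then exactly $U_{b,1},\dots,U_{b,s-1}$.

Let $V$ consist of $\overline Z^k$, all published symbols, and the live symbols at positions outside $\mathcal H(Z)$. The joint law of $V$ and the key symbols does not depend on the messages.

By Pinsker's inequality, each hidden live bit is within $\sqrt\gamma$ of being uniform and independent of the outputs and earlier bits of its minislot. Minislots are independent. Replacing all hidden live symbols by uniform symbols independent of $V$ therefore changes the joint law by at most $(N+1)Mm\ell\sqrt\gamma$.

The ciphertexts of slots before $k-N$ are functions of $V$ and expired messages. After the replacement, the later ciphertexts are conditionally independent given $V$. By (b), their laws do not depend on the protected messages. So the two views in Definition 2.1 have the same law after the replacement, and the triangle inequality finishes the proof. ∎

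**Lemma 5.** *For a binary input, (11) holds and its terms are continuous in $p$. For every $p$ and $\delta>0$, one bit sequence satisfies (12) for all nonempty finite sets $\mathcal D,\mathcal E$.*

*Proof.* Let $w_0,w_1$ be the densities of the two output laws with respect to their sum $\nu$. Put $w_q=qw_1+(1-q)w_0$. Differentiation under the integral gives

$$J_Y(q)=\log e\int\frac{(w_1-w_0)^2}{w_q}\,d\nu,$$

which agrees with (9). Now $\operatorname{Var}(\mathsf E[X|Y])\le q(1-q)$ and $|w_1-w_0|/w_q\le1/\min(q,1-q)$. Hence

$$0\le J_Y(q)\le\frac{\log e}{q(1-q)},\qquad |J_Y'(q)|\le\frac{J_Y(q)}{\min(q,1-q)}. \tag{21}$$

Also $G_p(q)\le q(1-q)$, so $G_pJ_Y\le\log e$.

If $g$ is continuous on $(0,1)$ and $q(1-q)g(q)$ is bounded, then $p\mapsto\int G_pg$ is continuous on $[0,1]$. It vanishes at both ends and has second derivative $-g$. It follows that $I_Y(p)=\int G_pJ_Y=\mu_p(\Omega_Y)$.

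The function $\psi(p)=\int G_p[J_Y-J_Z]^+$ is nonnegative and concave. So is $\psi-f=\int G_p[J_Z-J_Y]^+$. By Lemma 1, $\Psi_{Y,Z}\le\psi$. The reverse inequality follows from (12), which we now prove.

Fix integers $Q$ and $t_0$. A first bit rounds $p$ to a neighbouring multiple of $1/Q$, preserving the mean. From there, run $t_0$ steps of the symmetric random walk on $\{0,1/Q,\dots,1\}$, absorbed at the ends. Draw $X$ as a Bernoulli variable whose parameter is the final position. The walk is a martingale, so its current position is always the conditional mean of $X$.

For $1\le t\le t_0$ and $1\le i<Q$, let $B_{t,i}$ indicate that step $t$ goes from $i/Q$ to $(i+1)/Q$. List these bits in lexicographic order after the first bit. The earlier bits determine the position before step $t$. Let $\pi_{t,i}$ be the probability that this position is $i/Q$.

On that event, $B_{t,i}$ moves the conditional mean of $X$ to $(i\pm1)/Q$ with equal probabilities. Off that event, the bit is zero. Therefore, for every channel,

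$$\begin{aligned}
I(B_{t,i};Y\mid\text{earlier bits})&=\pi_{t,i}\Big(I_Y\big(\tfrac iQ\big)-\tfrac12I_Y\big(\tfrac{i-1}Q\big)-\tfrac12I_Y\big(\tfrac{i+1}Q\big)\Big)\\
&=\frac{\pi_{t,i}}{2Q^2}\,\widehat J_Y(i).
\end{aligned}$$

Here $\widehat J_Y(i)$ is the mean of $J_Y$ under the symmetric triangular density on $[(i-1)/Q,(i+1)/Q]$.

We have $\eta_j(Y)=H(B_j|B^{j-1})-I(B_j;Y|B^{j-1})$, and the first term does not depend on the channel. So for any $0<\sigma<1/2$, the left side of (12) is at least

$$\sum_{i:\ \sigma\le i/Q\le1-\sigma}\frac{\sum_{t\le t_0}\pi_{t,i}}{2Q^2}\Big[\min_{Y\in\mathcal D}\widehat J_Y(i)-\max_{Z\in\mathcal E}\widehat J_Z(i)\Big]^+. \tag{22}$$

A walk started at $a/Q$ makes, on average, $2\min(a,i)(Q-\max(a,i))/Q$ visits to $i/Q$. Averaging over the first bit gives $\sum_{t\le t_0}\pi_{t,i}\to2QG_p(i/Q)$ as $t_0\to\infty$.

By (21), the functions $J_Y$ are uniformly bounded and uniformly Lipschitz on compact subsets of $(0,1)$. The same holds for their minima and maxima. Thus, as $t_0\to\infty$ and then $Q\to\infty$, the sum (22) converges uniformly in $\mathcal D$ and $\mathcal E$ to

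$$\int_\sigma^{1-\sigma}G_p(q)\Big[\min_{Y\in\mathcal D}J_Y(q)-\max_{Z\in\mathcal E}J_Z(q)\Big]^+dq.$$

This is within $2\sigma\log e$ of the measure in (12). Choose $\sigma$ small, then $Q$ large, and then $t_0$ large. None of these choices depends on the channels. ∎
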